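# AN ELEMENTARY PROOF OF THE LIU–RUBIO OPTIMALITY CONDITION FOR EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the necessary condition of Liu and Rubio for maximizing the first eigenvalue, of any multiplicity, of a uniformly coercive $C^1$ family of forms on a compactly imbedded Hilbert space. The control ranges over a convex set and satisfies one $C^1$ equality constraint and one $C^1$ inequality constraint. The proof uses only the intermediate and mean value theorems, the parallelogram identity, and separation of convex sets in finite dimensions.

## 1. INTRODUCTION

The first eigenvalue of an optimal structure may be multiple, as Olhoff and Rasmussen [11] found for the clamped column. It then need not be differentiable in the design, and the classical multiplier rule does not apply. Cox and Overton [3] justified the optimality condition for the column, and Liu and Rubio [9, Theorem 2.1] obtained an abstract version. The proof in [9] combines the Lipschitz continuity of the eigenvalue, Ioffe's nonsmooth multiplier rule [7], a stability theorem of Lempio and Maurer [8], and a theorem on infinite systems of convex inequalities over a weak-star compact set.

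Two other routes lead to conditions of this kind. One describes the generalized gradient of the eigenvalue and then appeals to Clarke's calculus [1]; see [2], [3], [12] and the recent general treatments [13], [15]. The other starts from one-sided derivatives of the eigenvalue, as in [14] for structures. In spectral geometry, where the constraint is a normalization of volume, these derivatives are combined with a separation argument [5], [10].

This note proves the whole theorem of [9] without a nonsmooth multiplier rule, perturbation theory, the implicit function theorem or weak topologies. No regularity of the eigenvalue, not even continuity, has to be established first. The main observation is that the derivative of the equality constraint cannot change sign on the convex set of improving directions. One separation then produces all the multipliers, whether or not the constraints are degenerate.

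The ingredients are classical, and what is offered here is their arrangement. Our use of the intermediate value theorem is a one-dimensional form of the fixed point method for multiplier rules (see Halkin [6]). The mean value theorem is applied along minimizers as in Danskin [4]. The positive semidefinite multiplier is the dual matrix of Overton [12], and the use of separation goes back at least to the works cited above.

We turn to the setting. All spaces are real. Let $V\ne\{0\}$ and $H$ be Hilbert spaces, with $V$ compactly imbedded in $H$. Let $U_{ad}$ be a convex subset of a Banach space $U$. We assume the following.

- For $u\in U_{ad}$, the form $a(u,\cdot,\cdot)$ is bilinear and continuous on $V$, and $a(u,z,z)\ge c\|z\|_V^2$ with $c>0$ independent of $u$.
- The form $b$ is symmetric, bilinear and continuous on $H$, and $b(h,h)>0$ for $h\neq0$.
- $a\in C^1(U_{ad}\times V\times V)$ and $f,g\in C^1(U)$.

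From the smoothness of $a$ we use only that $a'_u:U_{ad}\times V\times V\to U^*$ is continuous and gives the derivative along segments of $U_{ad}$. Note that if $w,\,w+tv\in U_{ad}$ for some $t>0$, then $a'_u(w,\cdot,\cdot)v$ is bilinear, being a limit of difference quotients.

The problem is

$$
\text{maximize}\quad \lambda(u)=\inf_{z\in V,\ b(z,z)=1}a(u,z,z)\quad\text{subject to}\quad u\in U_{ad},\ \ f(u)=0,\ \ g(u)\le0. \tag{AEP}
$$

In [9] it is also assumed that $U_{ad}$ is closed and bounded, and that $U$ has a predual containing the functionals $a'_u(u,z,z)$. These assumptions will not be needed.

## 2. THE OPTIMALITY CONDITION AND ITS PROOF

Fix $u\in U_{ad}$. The quadratic form $q(z)=a(u,z,z)-\lambda(u)b(z,z)$ is nonnegative on $V$, so the parallelogram identity gives

$$
0\le q(y\pm z)\le 2q(y)+2q(z).
$$

Hence the zeros of $q$ form a linear space, the first eigenspace. As in [9], let $W(u)$ be its unit sphere with respect to $b$, that is, the set where the infimum $\lambda(u)$ is attained. We need one standard fact, whose proof we include.

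**Lemma 2.1.** Let $u\in U_{ad}$, $b(y_k,y_k)=1$ and $a(u,y_k,y_k)\to\lambda(u)$. Then a subsequence of $(y_k)$ converges in $V$ to an element of $W(u)$. In particular, $W(u)\ne\emptyset$.

*Proof.* By coercivity $(y_k)$ is bounded in $V$, so a subsequence converges in $H$. Since $q(y_k)\to0$, along this subsequence

$$
c\|y_k-y_l\|_V^2\le 2q(y_k)+2q(y_l)+\lambda(u)\,b(y_k-y_l,y_k-y_l)\longrightarrow0 .
$$

It therefore converges in $V$, and its limit lies in $W(u)$ by continuity. □

The following is Theorem 2.1 of [9], with the added conclusions that $(d_{ij})$ is positive semidefinite, $\theta_3\ge0$ and $\theta_3g(u^*)=0$.

**Theorem 2.1.** Under the assumptions of Section 1, let $u^*$ solve (AEP), and let its first eigenspace have a $b$-orthonormal basis $z_1,\dots,z_n$. Then there exist numbers $\theta_1\ge0$, $\theta_2\in\mathbb R$, $\theta_3\ge0$, not all zero, with $\theta_3g(u^*)=0$, and a symmetric positive semidefinite matrix $(d_{ij})$ with $\sum_i d_{ii}^2=1$, such that

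$$
\theta_1\sum_{i,j=1}^n d_{ij}\,a'_u(u^*,z_i,z_j)(u-u^*)\le\bigl(\theta_2\nabla f(u^*)+\theta_3\nabla g(u^*)\bigr)(u-u^*) \tag{2.1}
$$

for all $u\in U_{ad}$. In particular, $d_{ii}d_{jj}\ge d_{ij}^2$ for all $i,j$.

When $u^*$ is interior to $U_{ad}$ and $\nabla f(u^*)$, $\nabla g(u^*)$ are linearly independent, one can take $\theta_1=1$, and

$$
\sum_{i,j=1}^n d_{ij}\,a'_u(u^*,z_i,z_j)=\theta_2\nabla f(u^*)+\theta_3\nabla g(u^*). \tag{2.2}
$$

*Proof.* Write $\lambda^*=\lambda(u^*)$, $f'=\nabla f(u^*)$, $g'=\nabla g(u^*)$ and $K=U_{ad}-u^*$. The set of improving directions

$$
D=\{v\in K:\ g(u^*)+g'v<0\ \text{ and }\ a'_u(u^*,z,z)v>0\ \text{ for all } z\in W(u^*)\}
$$

is convex, and possibly empty.

*Step 1: $f'$ does not take both signs on $D$.* Suppose that $f'v_-<0<f'v_+$ with $v_\pm\in D$. For large integers $k$,

$$
f(u^*+v_-/k)<0<f(u^*+v_+/k).
$$

By the intermediate value theorem, $f$ vanishes at a point $u_k=u^*+v_k/k\in U_{ad}$, with $v_k$ in the segment $[v_-,v_+]\subset D$. Passing to a subsequence, we have $v_k\to v\in D$. Since $g(u^*)\le0$,

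$$
k\,g(u_k)=k\,g(u^*)+g'v+o(1)\le g(u^*)+g'v+o(1)<0
$$

for large $k$. Thus $u_k$ is feasible, and $\lambda(u_k)\le\lambda^*$.

Choose $y_k\in W(u_k)$. Then $a(u_k,y_k,y_k)\le\lambda^*$, so $(y_k)$ is bounded in $V$. By the mean value theorem there is $w_k=u^*+t_kv_k$, with $0<t_k<1/k$, such that

$$
0\le a(u^*,y_k,y_k)-\lambda^*\le a(u^*,y_k,y_k)-a(u_k,y_k,y_k)=-\frac1k\,a'_u(w_k,y_k,y_k)v_k. \tag{2.3}
$$

The last term equals $-a'_u(w_k,y_k/\sqrt k,y_k/\sqrt k)v_k$, which tends to $-a'_u(u^*,0,0)v=0$. Hence $a(u^*,y_k,y_k)\to\lambda^*$, and by Lemma 2.1 a subsequence of $(y_k)$ converges in $V$ to some $z\in W(u^*)$.

But (2.3) also says that $a'_u(w_k,y_k,y_k)v_k\le0$. In the limit $a'_u(u^*,z,z)v\le0$, which contradicts $v\in D$.

*Step 2: separation.* By Step 1 there is a sign $s=\pm1$ with $sf'\ge0$ on $D$. For $v\in K$, let $A(v)$ be the symmetric part of the matrix $\bigl(a'_u(u^*,z_i,z_j)v\bigr)$. It is positive definite exactly when $a'_u(u^*,z,z)v>0$ for all $z\in W(u^*)$. Therefore the convex set

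$$
C=\{(A(v),\ -sf'v,\ -g(u^*)-g'v):\ v\in K\}
$$

does not meet the convex cone

$$
P=\{(X,x,y):\ X\text{ positive definite},\ x>0,\ y>0\}.
$$

Both are nonempty subsets of the finite-dimensional space $\mathrm{Sym}_n\times\mathbb R^2$. By the separation theorem, some nonzero linear functional

$$
L(X,x,y)=\operatorname{tr}(MX)+\mu x+\theta_3y,\qquad M=(m_{ij})\in\mathrm{Sym}_n,
$$

satisfies $\sup_CL\le\inf_PL$. As $P$ is a cone, this infimum is $0$. Thus $L\ge0$ on the closure of $P$, so $M$ is positive semidefinite and $\theta_3\ge0$. With $\theta_2=s\mu$, the inequality $L\le0$ on $C$ reads

$$
\sum_{i,j=1}^n m_{ij}\,a'_u(u^*,z_i,z_j)v\le\theta_2f'v+\theta_3g'v+\theta_3g(u^*),\qquad v\in K.
$$

Taking $v=0$ gives $\theta_3g(u^*)\ge0$, hence $\theta_3g(u^*)=0$.

Put $\theta_1=(\sum_i m_{ii}^2)^{1/2}$, which vanishes only if $M=0$. Take $(d_{ij})=M/\theta_1$ if $M\ne0$, and $(d_{ij})=I/\sqrt n$ otherwise. This gives (2.1), and the $\theta_i$ are not all zero because $L\ne0$.

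If $u^*$ is interior, then $K$ contains a ball about $0$, so the two linear functionals in (2.1) coincide. Independence of $f'$ and $g'$ then excludes $\theta_1=0$, and division by $\theta_1$ gives (2.2). □

**Remark 2.1.** Since $u_k\to u^*$, local optimality of $u^*$ is enough. One may also put $\theta_1=\operatorname{tr}M$ and normalize by $\sum_i d_{ii}=1$.

**Remark 2.2.** The scaling by $\sqrt k$ after (2.3) lets us work under the smoothness hypothesis of [9]. That hypothesis does not imply differentiability in operator norm, which is assumed, for instance, in [15, Corollary 1.15]. Indeed, on $V=\ell^2$ the form

$$
a(u,z,y)=\sum_{j\ge1}\Bigl(2+\frac{\sin ju}{j}\Bigr)z_jy_j,\qquad u\in\mathbb R,
$$

is jointly $C^1$. It is not differentiable in norm at $u=0$, because $\sup_j|\sin(ju)/(ju)-1|\ge1$ for every $u\ne0$.

## 3. AN APPLICATION

We recover the condition for the clamped column (see [3] and [9, Proposition 3.1]), for any multiplicity. Let $p>0$ and $0<\alpha<1<\beta$. Take $V=H_0^2(0,1)$, $H=H_0^1(0,1)$, $U=L^\infty(0,1)$, $U_{ad}=\{\sigma:\alpha\le\sigma\le\beta\}$, and

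$$
a(\sigma,z,y)=\int_0^1\sigma^pz''y''\,dx,\qquad b(z,y)=\int_0^1z'y'\,dx,\qquad f(\sigma)=\int_0^1\sigma\,dx-1,\qquad g\equiv-1 .
$$

The assumptions of Section 1 hold, since $\sigma^p\ge\alpha^p$ on $U_{ad}$ and $\sigma\mapsto\sigma^p$ is $C^1$ on a neighbourhood of $U_{ad}$ in $L^\infty$.

**Proposition 3.1.** Let $\sigma$ solve (AEP) with these data, and let $z_1,\dots,z_n$ be a $b$-orthonormal basis of its first eigenspace. Then there are $\theta>0$ and a symmetric positive semidefinite matrix $(d_{ij})\ne0$ such that $\varphi=\sigma^{p-1}\sum_{i,j}d_{ij}z_i''z_j''$ satisfies

$$
\int_0^1(\theta\varphi-1)(\eta-\sigma)\,dx\le0\qquad\text{for all }\eta\in U_{ad}. \tag{3.1}
$$

In particular, $\theta\varphi=1$ almost everywhere on $\{\alpha<\sigma<\beta\}$.

*Proof.* Theorem 2.1 gives $\theta_3=0$ and

$$
p\,\theta_1\int_0^1\varphi\,(\eta-\sigma)\,dx\le\theta_2\int_0^1(\eta-\sigma)\,dx,\qquad\eta\in U_{ad}. \tag{3.2}
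$$

If $\theta_1=0$, the choices $\eta=\alpha$ and $\eta=\beta$ force $\theta_2=0$. Hence $\theta_1>0$.

For a nonzero first eigenfunction $z$, the function $m=\sigma^pz''$ is a nontrivial solution of $m''+\lambda(\sigma)\sigma^{-p}m=0$. By uniqueness for the initial value problem its zeros are simple, so $z''\ne0$ almost everywhere. Diagonalizing $(d_{ij})$ now shows that $\varphi>0$ almost everywhere. Thus $\eta=\beta$ in (3.2) gives $\theta_2>0$, and (3.1) holds with $\theta=p\theta_1/\theta_2$.

For the last assertion, take $\eta$ equal to $\alpha$, and then to $\beta$, on an arbitrary measurable subset of $\{\alpha<\sigma<\beta\}$, and equal to $\sigma$ elsewhere. □
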